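# The Price of Fixed Sparse Sensing for Gaussian Detection with Correlated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse samplers for detection are usually fixed before any data are seen. We ask how much they lose against a sampler that also reads $K\ge2$ out of $M$ sensors, but chooses each one using the values already read from the same snapshot. For two known Gaussian hypotheses, we determine the exact worst-case ratio, over all network sizes, for the Kullback–Leibler (KL) divergence, the J-divergence and the Bhattacharyya distance. For the KL divergence it is $1$ with common covariances, $\mathbb E\max\{1,\chi^2_{K-1}\}$ with common means, and $K$ in general. If both covariance matrices have condition number at most a fixed $\kappa>1$, the worst-case ratio has order $\min\{K,\log(eM/K)\}$ for all three measures. Under the same condition, the supremum of the KL ratio over all budgets and networks with $M/K\le\rho$ is $(2+o(1))\kappa\log\rho$ as $\rho\to\infty$. All lower bounds need only two rounds of readings.

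## I. Introduction

A fusion center can often afford to collect only a few of the measurements available in a sensor network. Sparse sensing chooses these measurements from the statistical model, so that the reduced data still support the inference task. For binary detection, the usual choice is a subset that maximizes a divergence between the two hypotheses.

Coutino, Chepuri and Leus [1] developed fast algorithms for this problem when the observations are Gaussian and correlated. Their benchmark is the best fixed subset. A fusion center that can poll its sensors has another option: it can read a few of them, look at the values, and then decide which to read next. The budget is unchanged, and no sensor is read twice.

In this work we ask how far the best fixed subset can fall behind the best sampler of this kind. The answer depends on the two features that also organize the design problem in [1]: whether the hypotheses differ in mean or in covariance, and how well the covariances are conditioned.

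### A. Prior Art

Fixed samplers for Gaussian detection have been designed by convex relaxation [2] and by submodular surrogates [1]. For monotone submodular objectives with independent random elements, adaptive selection improves the optimum by at most a factor $e/(e-1)$ [3]. That result does not apply here, since the readings are dependent and the divergences are not submodular.

Adaptive testing goes back to Chernoff [4], and its gain is quantified in [5] for experiments that return conditionally independent observations. Castro, Lugosi and Savalle [6] use repeated snapshots to detect an unknown correlated subset. Heydari, Tajer and Poor [7] read a single snapshot sequentially, as we do, and design selection and stopping rules for Markov networks.

The closest results come from query complexity. They concern white noise against an alternative with unit variances and correlations of magnitude at most $\epsilon$. Aaronson and Ambainis [8] proved that constant advantage requires $\Omega(\epsilon^{-1}/\log(M/\epsilon))$ readings. They also showed that adaptivity can help substantially when $M$ is very large. Recently, [9, Lemma B.3] bounded the total variation distance after $K$ readings by $O(\epsilon K\sqrt{\log(eM/K)})$, against $O(\epsilon K)$ for a fixed subset.

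These bounds are expressed through the largest correlation, which may greatly overstate what a given network offers. We compare adaptive sampling with the actual optimum over fixed subsets, allow arbitrary correlation under both hypotheses, and obtain sharp constants.

### B. Overview and Main Contributions

The analysis starts from the signal-to-noise ratio (SNR) set function of [1]. Up to a variance term, the KL divergence of a fixed sampler is a sum of SNRs of certain signals. For an adaptive sampler it is the expected SNR of a random combination of the same signals. Our contributions are as follows.

- For arbitrary positive definite covariances and every $K\ge2$, we find the exact supremum of the gain over all network sizes, for each of the three divergences (Table I). The KL gain can be linear in $K$ even when two thirds of all sensors are read.
- For condition numbers at most a fixed $\kappa>1$, we show that the worst-case gain has order $\min\{K,\log(eM/K)\}$ for all $2\le K\le M$.
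- For the KL divergence we find the leading constant. Over all budgets and networks with $M/K\le\rho$ and condition numbers at most a fixed $\kappa>1$, the worst-case gain is $(2+o(1))\kappa\log\rho$ as $\rho\to\infty$.

### C. Outline and Notation

Section II defines the gain, and Section III presents two tools. Sections IV and V treat arbitrary and well-conditioned covariances, respectively. Section VI concludes. Proofs are in the appendices.

Bold letters denote vectors and matrices. A set in a subscript selects entries of a vector, a principal submatrix of a square matrix, or rows of a rectangular matrix. Selection precedes inversion. Logarithms are natural, $\chi^2_n$ is a chi-square variable with $n$ degrees of freedom, and $\phi(\mu)=\mu-1-\log\mu\ge0$.

## II. Problem Statement

One snapshot $\mathbf x\in\mathbb R^M$ follows one of two distinct known laws,
$$
\mathcal H_b:\ \mathbf x\sim\mathcal N(\boldsymbol\theta_b,\boldsymbol\Sigma_b),\qquad \boldsymbol\Sigma_b\succ0,\quad b=0,1.
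$$
Put $\boldsymbol\theta=\boldsymbol\theta_1-\boldsymbol\theta_0$. Throughout, the budget satisfies $2\le K\le M$. For data with densities $p_0$ and $p_1$, the three criteria of [1] are
$$
\mathcal K=\int p_1\log\frac{p_1}{p_0},\qquad
\mathcal J=\int (p_1-p_0)\log\frac{p_1}{p_0},\qquad
\mathcal B=-\log\int\sqrt{p_0p_1}.
$$

A *fixed sampler* observes $\mathbf x_{\mathcal A}$. For a criterion $\mathcal D$, we write $\mathcal D(\mathcal A)$ for its value and set $\mathcal D_K=\max_{|\mathcal A|=K}\mathcal D(\mathcal A)>0$. The SNR of a signal $\mathbf u$ is
$$
s(\mathcal A;\mathbf u)=\mathbf u_{\mathcal A}^T\boldsymbol\Sigma_{0,\mathcal A}^{-1}\mathbf u_{\mathcal A}.
$$
If $\mu_i$ are the eigenvalues of $\boldsymbol\Sigma_{0,\mathcal A}^{-1}\boldsymbol\Sigma_{1,\mathcal A}$, then
$$
2\mathcal K(\mathcal A)=\sum_i\phi(\mu_i)+s(\mathcal A;\boldsymbol\theta), \tag{1}
$$
$$
\mathcal B(\mathcal A)=\frac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}
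+\frac14\boldsymbol\theta_{\mathcal A}^T(\boldsymbol\Sigma_{0,\mathcal A}+\boldsymbol\Sigma_{1,\mathcal A})^{-1}\boldsymbol\theta_{\mathcal A}. \tag{2}
$$

An *adaptive sampler* $\Pi$ reads $K$ distinct entries $x_{j_1},\dots,x_{j_K}$, where $j_t$ is a measurable function of the earlier readings. We write $\mathcal D(\Pi)$ for the criterion evaluated on the two laws of these readings.

**Definition 1 (Adaptivity Gain).** The gain of a model under the criterion $\mathcal D$ is
$$
G_{\mathcal D}=\frac{\sup_\Pi\mathcal D(\Pi)}{\mathcal D_K}\ \ge 1 .
$$

Randomized samplers do not increase the supremum, because $\mathcal K$, $\mathcal J$ and $e^{-\mathcal B}$ are then averages over the random seed.

Our results also hold with the hypotheses exchanged. By Stein's lemma, the KL results therefore describe the ratio of Neyman–Pearson miss exponents when a sampler is applied to many independent snapshots.

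## III. Preliminaries

### A. Innovations and the SNR Set Function

We use the innovations form of the Gaussian likelihood [10]. Fix a list $j_1,\dots,j_k$ of distinct sensors, with underlying set $\mathcal A$. For $b=0,1$ define
$$
e_{b,t}=x_{j_t}-\mathbb E_b[x_{j_t}\mid x_{j_1},\dots,x_{j_{t-1}}],\qquad
\sigma_{b,t}^2=\operatorname{var}_b(e_{b,t}),\qquad
\mathbf l_{b,t}=\frac{\operatorname{cov}_b(\mathbf x,e_{b,t})}{\sigma_{b,t}^2}.
$$
Each $e_{b,t}$ is an affine function of the readings, so both can be evaluated on any snapshot. Set
$$
z_t=\frac{e_{1,t}}{\sigma_{1,t}},\qquad
\mathbf h_t=\sigma_{1,t}(\mathbf l_{1,t}-\mathbf l_{0,t}),\qquad
\Phi=\sum_{t=1}^k\phi\big(\sigma_{1,t}^2/\sigma_{0,t}^2\big).
$$
The vector $\mathbf h_t\in\mathbb R^M$ depends only on $j_1,\dots,j_t$. For an adaptive sampler, these quantities are evaluated on the list it actually reads.

**Proposition 1 (SNR Representation).** Every fixed list satisfies
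$$
2\mathcal K(\mathcal A)=\Phi+s(\mathcal A;\boldsymbol\theta)+\sum_{t<k}s(\mathcal A;\mathbf h_t). \tag{3}
$$
For an adaptive sampler under $\mathcal H_1$, each $z_t$ is standard normal and independent of the earlier readings, and
$$
2\mathcal K(\Pi)=\mathbb E_1\big[\Phi+s(\mathcal A;\boldsymbol\theta+\mathbf u)\big],\qquad
\mathbf u=\sum_{t<K}z_t\mathbf h_t . \tag{4}
$$

*Proof.* See Appendix A.

A difference in covariance thus acts as a random signal $\mathbf u$, revealed gradually during acquisition. An adaptive sampler can move toward the sensors where this signal turns out to be strong.

### B. Selected Entries of a Martingale

The next lemma limits how much energy such a choice can collect. Its proof uses an exponential potential of the kind found in martingale ratio inequalities [11] and self-normalized bounds [12].

**Lemma 1 (Selection Bound).** On a finite filtration $(\mathcal F_t)$, let $z_t$ be $\mathcal F_t$-measurable, standard normal and independent of $\mathcal F_{t-1}$. Let $\mathbf h_t\in\mathbb R^M$ be $\mathcal F_{t-1}$-measurable. Put $\mathbf u=\sum_tz_t\mathbf h_t$ and $V_i=\sum_t[\mathbf h_t]_i^2$. Suppose a random set $\mathcal A$ satisfies, almost surely,
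$$
\sum_{i\in\mathcal A}V_i\le W,\qquad \sum_{i=1}^MV_i\le RW,
$$
for constants $W>0$ and $R\ge1$. Then
$$
\mathbb E\|\mathbf u_{\mathcal A}\|^2\le\big(\sqrt{2\log R+3}+\sqrt3\big)^2\,W .
$$

*Proof.* See Appendix A.

## IV. Observations with Arbitrary Covariances

### A. Exact Worst-Case Gains

Let $c_K=\mathbb E\max\{1,\chi^2_{K-1}\}$. This constant lies between $K-1$ and $K$. For example, $c_2=1+\sqrt{2/(\pi e)}\approx1.48$.

**Theorem 1 (Exact Gains).** For every $K\ge2$, the supremum of $G_{\mathcal D}$ over all $M\ge K$ and all models of each class is given by Table I.

**Table I.** Worst-case adaptivity gain with budget $K$.

| Criterion | Common covariances | Common means | Unrestricted |
|---|:-:|:-:|:-:|
| Kullback–Leibler | $1$ | $c_K$ | $K$ |
| J-divergence | $1$ | $2c_K$ | $2K$ |
| Bhattacharyya | $1$ | $K$ | $\infty$ |

*Proof.* See Appendix B.

The first column is elementary, since common covariances give $\mathbf h_t=\mathbf 0$. The other entries are approached by networks with strong common interference of rank $K-1$. In such a network, any $K$ readings leave exactly one interference-free combination, and an adaptive sampler can choose which one it obtains.

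### B. When Does a Fixed Sampler Fall Short?

Take $M=3$, $K=2$, and independent standard normal variables $x_1,\xi_+,\xi_-$. The other two sensors read $x_\pm=\xi_\pm$ under $\mathcal H_0$ and $x_\pm=\delta(x_1\pm1)+\xi_\pm$ under $\mathcal H_1$. Every pair of sensors has KL divergence $\delta^2+O(\delta^4)$.

Now read $x_1$ first, followed by the sensor that matches its sign. The divergence becomes
$$
\tfrac12\delta^2\,\mathbb E(|x_1|+1)^2=(1+\sqrt{2/\pi})\,\delta^2 .
$$
For small $\delta$ this is a gain of about $1.80$, close to the upper bound $2$.

Large gains do not require many unused sensors.

**Proposition 2 (Linear Gain in a Small Network).** For every even $K$, there is a zero-mean model with $M=3K/2$ and $G_{\mathcal K}\ge K/(2\pi)$.

*Proof.* See Appendix B.

Hence no bound on the KL gain can depend on $M/K$ alone.

## V. Observations with Well-Conditioned Covariances

### A. A Logarithmic Bound

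**Definition 2 ($\kappa$-Conditioned Model).** A model is $\kappa$-conditioned if there are $\lambda_0,\lambda_1>0$ such that
$$
\lambda_b\mathbf I\preceq\boldsymbol\Sigma_{b,\mathcal A}\preceq\kappa\lambda_b\mathbf I
\qquad\text{for } b=0,1\text{ and all }|\mathcal A|\le2K .
$$

This holds whenever both covariance matrices have condition number at most $\kappa$. The means and the ratio $\lambda_1/\lambda_0$ are unrestricted, so the hypotheses need not be close.

**Theorem 2 (Near-Optimality of Fixed Samplers).** Every $\kappa$-conditioned model satisfies
$$
G_{\mathcal K}\le\min\Big\{K,\ \kappa\Big(\sqrt{2\log(\kappa^4M/K)}+6\Big)^2\Big\}. \tag{5}
$$

*Proof.* See Appendix C.

Any KL approximation guarantee against the best subset therefore also holds against the best adaptive sampler, after division by the right side of (5).

For comparison with [9], take zero means and $\boldsymbol\Sigma_0=\mathbf I$. Let $\boldsymbol\Sigma_1$ have unit diagonal and off-diagonal entries of magnitude at most $\epsilon\le1/(4K)$. Gershgorin's theorem gives $\kappa=3$, and (1) gives $\mathcal K_K\le\epsilon^2K^2/2$. Pinsker's inequality and (5) then recover the bound $O(\epsilon K\sqrt{\log(eM/K)})$.

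### B. Sharpness

**Theorem 3 (Worst-Case Gain under Conditioning).**

(i) Fix $\kappa>1$ and $\mathcal D\in\{\mathcal K,\mathcal J,\mathcal B\}$. For all $2\le K\le M$, the supremum of $G_{\mathcal D}$ over $\kappa$-conditioned models with $M$ sensors is
$$
\Theta\big(\min\{K,\log(eM/K)\}\big),
$$
with constants depending only on $\kappa$.

(ii) Let $G^*(\kappa,\rho)$ be the supremum of $G_{\mathcal K}$ over all $2\le K\le M\le\rho K$ and all $\kappa$-conditioned models. If $\rho\to\infty$, $\kappa>1$ and $\log\kappa=o(\log\rho)$, then
$$
G^*(\kappa,\rho)=(2+o(1))\,\kappa\log\rho .
$$

Both lower bounds hold with zero means, two rounds of readings, and full covariance matrices of condition number at most $\kappa$.

*Proof.* See Appendix D.

The two factors in (ii) have different origins. Reading the sensors where the random signal is strongest raises its energy by about $2\log\rho$. The same choice can also place the signal in a direction where the noise is $\kappa$ times weaker. The proof builds a network that offers such a direction for every realization of the signal, while no fixed subset benefits appreciably from these directions on average.

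### C. Probability of Error

With equal priors, the optimal detector has advantage $1-2P_{\rm e}$ over guessing. This equals the total variation distance, which we denote by $\mathcal T$. Define $G_{\mathcal T}$ as in Definition 1.

**Corollary 1 (Gain in Advantage).** Every model satisfies $G_{\mathcal T}\le600\sqrt{G_{\mathcal K}}\le600\sqrt K$. For fixed $\kappa>1$ and all $2\le K\le M$, the supremum of $G_{\mathcal T}$ over $\kappa$-conditioned models with $M$ sensors is $\Theta\big(\sqrt{\min\{K,\log(eM/K)\}}\big)$.

*Proof.* See Appendix E.

## VI. Conclusions

We have measured the cost of choosing sensors before seeing the data in a test between two known Gaussian laws. There is no cost with common covariances. Otherwise the KL divergence can lose a factor approaching $K$, and never more. For a fixed bound $\kappa>1$ on the condition numbers, the worst-case loss has order $\min\{K,\log(eM/K)\}$.

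The leading constant $2\kappa$ is established for the KL divergence and as a supremum over budgets. The networks that approach it are very large. We have not determined the leading constant at a prescribed growth rate of $K$, or for the other two divergences.

## Appendix A: Proofs of Proposition 1 and Lemma 1

**Proposition 1.** Order $\mathcal A$ as in the list, and let $\mathbf L_b$ have columns $[\mathbf l_{b,t}]_{\mathcal A}$. This matrix is unit lower triangular, and
$$
\mathbf x_{\mathcal A}=\boldsymbol\theta_{b,\mathcal A}+\mathbf L_b\mathbf e_b,\qquad
\boldsymbol\Sigma_{b,\mathcal A}=\mathbf L_b\operatorname{diag}(\sigma_{b,t}^2)\mathbf L_b^T .
$$
The quantity $d_t=e_{0,t}-e_{1,t}$ is the difference between the two conditional means of the $t$th reading. The last column of $\mathbf L_1-\mathbf L_0$ vanishes, so with $\mathbf u=\sum_{t<k}z_t\mathbf h_t$,
$$
\mathbf L_0\mathbf d=\boldsymbol\theta_{\mathcal A}+(\mathbf L_1-\mathbf L_0)\mathbf e_1=[\boldsymbol\theta+\mathbf u]_{\mathcal A}.
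$$
For every list and every snapshot, it follows that
$$
\sum_t d_t^2/\sigma_{0,t}^2=s(\mathcal A;\boldsymbol\theta+\mathbf u). \tag{6}
$$

Whether an adaptive sampler starts with a given list $j_1,\dots,j_t$ is determined by $x_{j_1},\dots,x_{j_{t-1}}$. Given these readings, its next reading therefore has the same conditional law as for that fixed list. This proves the claim about $z_t$.

Twice the conditional KL divergence at step $t$ is $\phi(\sigma_{1,t}^2/\sigma_{0,t}^2)+d_t^2/\sigma_{0,t}^2$. The chain rule and (6) give (4). For a fixed list the $\mathbf h_t$ are deterministic, and taking the expectation gives (3). ∎

**Lemma 1.** Fix $\alpha\in(0,1)$ and put $C=\exp\frac{3}{2(1-\alpha)}$. Define $f(y,v)=v\exp(\alpha y^2/(2v))$ for $v>0$, and $f(0,0)=0$. With $w=\alpha y^2/(2v)$,
$$
\partial_vf+\tfrac12\partial_y^2f=e^w\big(1+\tfrac\alpha2-(1-\alpha)w\big)
\le\max_{w}\,e^w\big(\tfrac32-(1-\alpha)w\big)=\frac{(1-\alpha)C}{e}\le C .
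$$
Since $f\ge0$, Itô's formula with localization and Fatou's lemma give, for standard normal $z$,
$$
\mathbb E f(y+hz,v+h^2)\le f(y,v)+Ch^2 .
$$
This also holds at $(y,v)=(0,0)$, where the left side is $h^2(1-\alpha)^{-1/2}$. Applying it conditionally at each step and summing over coordinates yields
$$
\sum_i\mathbb Ef(u_i,V_i)\le C\,\mathbb E\sum_iV_i\le CRW .
$$

Let $\ell=\log(CR)>1$. The inequality $w\le\ell-1+e^{w-\ell}$ gives
$$
\tfrac\alpha2u_i^2\le(\ell-1)V_i+e^{-\ell}f(u_i,V_i).
$$
Sum over $i\in\mathcal A$, extend the last sum to all $i$, and take expectations. The result is $\frac\alpha2\mathbb E\|\mathbf u_{\mathcal A}\|^2\le\ell W$, that is,
$$
\mathbb E\|\mathbf u_{\mathcal A}\|^2\le\Big(\frac{2\log R+3}{\alpha}+\frac3{1-\alpha}\Big)W .
$$
Minimizing over $\alpha$ proves the lemma. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

**Upper bounds for $\mathcal K$ and $\mathcal J$.** Under $\mathcal H_1$, the variable $Z=\sum_{t<K}z_t^2$ has law $\chi^2_{K-1}$. Let $H=\sum_{t<K}s(\mathcal A;\mathbf h_t)$. By (3), every list satisfies
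$$
\Phi+s(\mathcal A;\boldsymbol\theta)+H\le2\mathcal K_K .
$$
Cauchy–Schwarz gives $s(\mathcal A;\boldsymbol\theta+\mathbf u)\le(1+Z)\big(s(\mathcal A;\boldsymbol\theta)+H\big)$. The integrand of (4) is thus at most $2(1+Z)\mathcal K_K$, and $G_{\mathcal K}\le K$.

With common means, the integrand is at most $\Phi+ZH\le2\max\{1,Z\}\mathcal K_K$, so $G_{\mathcal K}\le c_K$. Each directed divergence of a subset is at most $\mathcal J_K$. Applying these bounds in both directions gives $2K$ and $2c_K$ for $\mathcal J$.

With common covariances, $\Phi=0$ and $\mathbf u=\mathbf 0$. Both directed divergences of $\Pi$ are then at most $\frac12\max_{|\mathcal A|=K}s(\mathcal A;\boldsymbol\theta)$, so $G_{\mathcal K}=G_{\mathcal J}=1$.

**Upper bounds for $\mathcal B$.** The geometric mean of the two conditional densities of reading $t$ is $r_tq_t$, where $q_t$ is a Gaussian density and
$$
r_t=\sqrt{\frac{2\sigma_{0,t}\sigma_{1,t}}{\sigma_{0,t}^2+\sigma_{1,t}^2}}\,
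\exp\Big(-\frac{d_t^2}{4(\sigma_{0,t}^2+\sigma_{1,t}^2)}\Big).
$$
Thus $e^{-\mathcal B(\Pi)}=\mathbb E_q\prod_tr_t$, where $q=\prod_tq_t$. With common covariances, (6) gives $\prod_tr_t=e^{-s(\mathcal A;\boldsymbol\theta)/8}\ge e^{-\mathcal B_K}$, so $G_{\mathcal B}=1$.

With common means, we may assume both are zero. The mean of $q_t$ is then linear in the earlier readings, and its coefficients and variance depend only on $j_1,\dots,j_t$. Under $q$, the first $K-1$ standardized residuals form a standard normal vector $\mathbf w$. For a given list, each $d_t$ is linear in $\mathbf w$. Hence
$$
\prod_tr_t=\exp\big(-\gamma-\tfrac12\mathbf w^T\mathbf C\mathbf w\big),
$$
where $\gamma\ge0$ and $\mathbf C\succeq0$ depend only on the list.

Integrating with the list held fixed gives $\mathcal B(\mathcal A)=\gamma+\frac12\log\det(\mathbf I+\mathbf C)$. Every list therefore has $\gamma\le\mathcal B_K$ and $\|\mathbf C\|\le e^{2\mathcal B_K}-1$. Consequently,
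$$
e^{-\mathcal B(\Pi)}\ge e^{-\mathcal B_K}\,\mathbb E\exp\big(-\tfrac12(e^{2\mathcal B_K}-1)\chi^2_{K-1}\big)=e^{-K\mathcal B_K}.
$$

**Networks with common interference.** Let $(\mathbf g,\mathbf v)\in\mathbb R^{K-1}\times\mathbb R^N$ be a nondegenerate Gaussian vector under each hypothesis. Take $M\ge K$ with $0\le M-N\le K-1$. Choose $\mathbf a_1,\dots,\mathbf a_M\in\mathbb R^{K-1}$ in general position, meaning that any $K-1$ of them are independent. For $\eta>0$ define
$$
x_j=\mathbf a_j^T\mathbf g+\eta v_j\quad(j\le N),\qquad x_j=\mathbf a_j^T\mathbf g\quad(j>N). \tag{7}
$$
We call the sensors $j>N$ *pilots*. The map $(\mathbf g,\mathbf v)\mapsto\mathbf x$ is onto, so both covariances are positive definite.

Every set $\mathcal A$ of size $K$ has a dependency $\sum_{j\in\mathcal A}\zeta_j\mathbf a_j=\mathbf 0$, unique up to scale, with all $\zeta_j\ne0$. It contains a non-pilot, and
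$$
\eta^{-1}\sum_{j\in\mathcal A}\zeta_jx_j=\bar v,\qquad \bar v=\sum_{j\in\mathcal A,\ j\le N}\zeta_jv_j .
$$
Using $K-1$ of the readings to solve for $\mathbf g$, we can transform $\mathbf x_{\mathcal A}$ invertibly into $(\mathbf g+\eta\mathbf E\mathbf v,\bar v)$, with $\mathbf E$ independent of $\eta$. Gaussian divergences are continuous at nondegenerate laws. Writing $\mathcal D[\cdot]$ for the divergence of a random vector, we obtain
$$
\lim_{\eta\to0}\mathcal D(\mathcal A)=\mathcal D[\mathbf g,\bar v]. \tag{8}
$$

For Theorem 1, use $K-1$ pilots and replace $v_j$ by $L^jv_j$ in (7). As $L\to\infty$, a rescaling of $\bar v$ converges to the $v_j$ with the largest non-pilot index in $\mathcal A$. There are finitely many sets $\mathcal A$. Choosing $L$ large and then $\eta$ small therefore ensures
$$
\mathcal D_K\le\max_j\mathcal D[\mathbf g,v_j]+1 . \tag{9}
$$
An adaptive sampler recovers $\mathbf g$ exactly from the pilots. Its last reading then reveals any one $v_j$ of its choice.

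It remains to choose the laws of $(\mathbf g,\mathbf v)$. Below, the variables $\xi$ are standard normal, independent of each other and of $\mathbf g$. We let $T\to\infty$, choosing $L$ and $\eta$ for each $T$ so that (9) holds.

**Lower bounds for $\mathcal K$.** Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ under $\mathcal H_1$ and $\mathbf g\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$ under $\mathcal H_0$, with $\tau$ fixed. Let $\Omega$ be a finite set of unit vectors $\omega=(\omega_0,\boldsymbol\omega',\omega_K)\in\mathbb R\times\mathbb R^{K-1}\times\mathbb R$ with $\omega_K\ne0$. Set
$$
\mathcal H_0:\ v_\omega=\xi_\omega,\qquad
\mathcal H_1:\ v_\omega=T(\omega_0+\boldsymbol\omega'^T\mathbf g+\omega_K\xi_\omega).
$$
Given $\mathbf g$, the KL divergence of $v_\omega$ is $\frac12T^2\Psi_\omega(\mathbf g)+O(\log T)$, where
$$
\Psi_\omega(\mathbf g)=(\omega_0+\boldsymbol\omega'^T\mathbf g)^2+\omega_K^2,\qquad \mathbb E_1\Psi_\omega=1 .
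$$
By (9), $\mathcal K_K\le\frac12T^2+O(\log T)$. Selecting the maximizing $\omega$ shows that the worst-case gain is at least $\mathbb E_1\Psi(\mathbf g)$, where $\Psi=\max_{\omega\in\Omega}\Psi_\omega$.

As $\Omega$ increases to a dense set, $\Psi$ increases to $1+\|\mathbf g\|^2$, whose mean is $K$. If we require $\omega_0=0$, all means vanish and $\Psi$ increases to $\max\{1,\|\mathbf g\|^2\}$, whose mean is $c_K$. Monotone convergence proves both entries.

**Lower bounds for $\mathcal J$.** The reverse KL divergence of $(\mathbf g,v_\omega)$ is $O(\log T)$. Add a mirrored family,
$$
\mathcal H_0:\ v'_\omega=T(\omega_0+\boldsymbol\omega'^T\mathbf g/\tau+\omega_K\xi'_\omega),\qquad
\mathcal H_1:\ v'_\omega=\xi'_\omega .
$$
Then $\mathcal J_K\le\frac12T^2+O(\log T)$. As in Chernoff's rule [4], the sampler first guesses the hypothesis. It uses the best member of the first family if $\|\mathbf g\|\le\sqrt\tau$, and of the second family otherwise. For a standard normal vector $\mathbf w$, the worst-case gain is therefore at least
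$$
\mathbb E\big[\Psi(\mathbf w)1\{\|\mathbf w\|\le\tau^{1/2}\}\big]+\mathbb E\big[\Psi(\mathbf w)1\{\|\mathbf w\|>\tau^{-1/2}\}\big].
$$
Letting $\tau\to\infty$ and then enlarging $\Omega$ gives $2K$ and $2c_K$.

**Lower bounds for $\mathcal B$.** Let $\mathbf g$ be standard normal under both hypotheses, and let $v_j=\xi_j$ under $\mathcal H_0$. For common means, set under $\mathcal H_1$
$$
v_j=Tg_j+\xi_j\quad(j<K),\qquad v_K=T^2\xi_K .
$$
The coefficient $e^{-\mathcal B[\mathbf g,v_j]}$ equals $(1+T^2/4)^{-1/2}$ for $j<K$ and $(2T^2/(1+T^4))^{1/2}$ for $j=K$. Thus $\mathcal B_K\le\log T+O(1)$.

Select a $v_j$ with $|g_j|\ge(\log T)/T$ if there is one, and select $v_K$ otherwise. Then
$$
e^{-\mathcal B(\Pi)}\le e^{-(\log T)^2/8}+\Big(\frac{\log T}{T}\Big)^{K-1}\frac{\sqrt2}{T},
$$
so $\mathcal B(\Pi)\ge(K-o(1))\log T$.

For unrestricted means, use instead $v_\pm=T(g_1\pm1)+\xi_\pm$ under $\mathcal H_1$. Each coefficient is at least $e^{-1/2}(1+T^2/4)^{-1/2}$, so again $\mathcal B_K\le\log T+O(1)$. Matching the sign of $g_1$ gives $\mathcal B(\Pi)\ge T^2/8$. This completes Theorem 1. ∎

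**Proposition 2.** Let $K=2n$, and let $\mathbf g$ be standard normal in $\mathbb R^n\times\mathbb R^{n-1}$. In (7), use $n$ pilots that read $g_1,\dots,g_n$, and $2n$ further sensors indexed by $(i,\pm)$. Let $v_{i,\pm}=\xi_{i,\pm}$ under $\mathcal H_0$ and $v_{i,\pm}=\pm g_i+\xi_{i,\pm}$ under $\mathcal H_1$.

Choose $\mathbf b_1,\dots,\mathbf b_n$ that span $\mathbb R^{n-1}$ and sum to zero. Let $\mathbf a_{i,\pm}$ be small perturbations of $(\mathbf 0,\mathbf b_i)$ that put all $3n$ vectors in general position. Normalize each dependency to have unit norm on the non-pilots, and extend it by zeros. By (8), every set of size $K$ satisfies
$$
\lim_{\eta\to0}\mathcal K(\mathcal A)=\tfrac12\sum_i(\zeta_{i,+}-\zeta_{i,-})^2\le1 .
$$

The adaptive sampler reads the pilots and then the sensors $(i,\operatorname{sign}g_i)$. Before perturbation, each such set has rank $K-1$, and its dependency has all non-pilot entries equal to $n^{-1/2}$. For any $\varepsilon>0$, a small enough perturbation keeps these entries above $(1-\varepsilon)n^{-1/2}$. The sampler can compute $(g_1,\dots,g_n,\bar v)$, so data processing gives
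$$
\mathcal K(\Pi)\ge\frac{(1-\varepsilon)^2}{2n}\,\mathbb E\Big(\sum_{i\le n}|g_i|\Big)^2
=(1-\varepsilon)^2\Big(\frac n\pi+\frac12-\frac1\pi\Big).
$$
For small $\varepsilon$ and $\eta$, the gain exceeds $n/\pi=K/(2\pi)$. ∎

## Appendix C: Proof of Theorem 2

The bound $K$ is part of Theorem 1. We prove the other bound in three steps.

**Doubling the budget.** We claim that
$$
\mathcal K(\mathcal E)\le6\kappa^4\mathcal K_K\qquad\text{whenever }K\le|\mathcal E|\le2K . \tag{10}
$$
Write
$$
\phi(\mu)=(\mu-1)^2I(\mu),\qquad I(\mu)=\int_0^1\frac{t\,dt}{1-t+t\mu}.
$$
For sets of size at most $2K$, the eigenvalues in (1) lie in $[\mu_-,\kappa^2\mu_-]$, where $\mu_-=\lambda_1/(\kappa\lambda_0)$. On this interval, $\kappa^{-2}I(\mu_-)\le I(\mu)\le I(\mu_-)$.

Put $\boldsymbol\Delta=\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$. The quantity
$$
\sum_i(\mu_i-1)^2=\big\|\boldsymbol\Sigma_{0,\mathcal E}^{-1/2}\boldsymbol\Delta_{\mathcal E}\boldsymbol\Sigma_{0,\mathcal E}^{-1/2}\big\|_F^2
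$$
lies between $\|\boldsymbol\Delta_{\mathcal E}\|_F^2/(\kappa\lambda_0)^2$ and $\|\boldsymbol\Delta_{\mathcal E}\|_F^2/\lambda_0^2$. Therefore $\kappa^{-4}U(\mathcal E)\le2\mathcal K(\mathcal E)\le U(\mathcal E)$, where
$$
U(\mathcal E)=I(\mu_-)\|\boldsymbol\Delta_{\mathcal E}\|_F^2/\lambda_0^2+\|\boldsymbol\theta_{\mathcal E}\|^2/\lambda_0 .
$$
This is a sum of nonnegative terms, each involving at most two sensors. A uniformly random $K$-subset of $\mathcal E$ retains each term with probability at least $\frac{K(K-1)}{2K(2K-1)}\ge\frac16$. Some $K$-subset thus retains $U(\mathcal E)/6$, which proves (10).

**Bounding the quadratic variation.** Consider any list read by $\Pi$, with underlying set $\mathcal A$. Put $V_i=\sum_{t<K}[\mathbf h_t]_i^2$ and $W=2\kappa\lambda_0\mathcal K_K$. Extending the list to a set $\mathcal E\supseteq\mathcal A$ of size at most $2K$ leaves $\mathbf h_1,\dots,\mathbf h_{K-1}$ unchanged. By (3),
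$$
\sum_{i\in\mathcal E}V_i\le\kappa\lambda_0\sum_{t<K}s(\mathcal E;\mathbf h_t)\le2\kappa\lambda_0\mathcal K(\mathcal E).
$$
Taking $\mathcal E=\mathcal A$ gives $\sum_{i\in\mathcal A}V_i\le W$. All sensors can be covered by $\max\{1,\lceil M/K\rceil-1\}\le M/K$ such sets. By (10), $\sum_iV_i\le RW$ with $R=6\kappa^4M/K$.

**Applying the selection bound.** Since $s(\mathcal A;\mathbf u)\le\|\mathbf u_{\mathcal A}\|^2/\lambda_0$, Lemma 1 gives
$$
\mathbb E_1s(\mathcal A;\mathbf u)\le2\kappa\mathcal K_K\big(\sqrt{2\log R+3}+\sqrt3\big)^2 .
$$
Also, $\Phi+s(\mathcal A;\boldsymbol\theta)\le2\mathcal K_K$ by (3). Minkowski's inequality in (4) yields
$$
\sqrt{G_{\mathcal K}}\le1+\sqrt\kappa\big(\sqrt{2\log R+3}+\sqrt3\big).
$$
Finally, $1+\sqrt{2\log6+3}+\sqrt3<6$, which gives (5). ∎

## Appendix D: Proof of Theorem 3

**Upper bounds.** For $\mathcal K$, both upper bounds follow from Theorem 2. Applying it in both directions bounds $G_{\mathcal J}$ by twice the right side of (5).

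Since $\mathcal B$ is symmetric, we may assume $\lambda_1\le\lambda_0$ when bounding $G_{\mathcal B}$. Then $\boldsymbol\Sigma_{1,\mathcal A}\preceq\kappa\boldsymbol\Sigma_{0,\mathcal A}$ for $|\mathcal A|=K$. The ratio $\phi(\mu)/\log\frac{1+\mu}{2\sqrt\mu}$ has limits $2$ at zero and $4$ at one, so it is bounded on $(0,\kappa]$. The mean term in (2) is at least $s(\mathcal A;\boldsymbol\theta)/(4+4\kappa)$. Thus $\mathcal K_K\le C_\kappa\mathcal B_K$ for a constant $C_\kappa$. Jensen's inequality gives $2\mathcal B(\Pi)\le\mathcal K(\Pi)$, and hence $G_{\mathcal B}\le C_\kappa G_{\mathcal K}/2$.

**A two-round model.** Take $n<K$ pilots that read $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ under both hypotheses. The other sensors read
$$
\mathcal H_0:\ \boldsymbol\xi,\qquad \mathcal H_1:\ \delta\mathbf F\mathbf z+\boldsymbol\xi,
$$
where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Lambda)$ is independent of $\mathbf z$. Suppose $\mathbf I\preceq\boldsymbol\Lambda\preceq\kappa'\mathbf I$ with $\kappa'<\kappa$. For small $\delta$, both full covariance matrices then have condition number at most $\kappa$.

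Let $\Pi$ read the pilots and then a set $\mathcal E(\mathbf z)$ of $K-n$ other sensors. Define
$$
S=[\mathbf F\mathbf z]_{\mathcal E(\mathbf z)}^T\boldsymbol\Lambda_{\mathcal E(\mathbf z)}^{-1}[\mathbf F\mathbf z]_{\mathcal E(\mathbf z)},\qquad
Q=\max_{|\mathcal E|\le K}\operatorname{tr}\{\boldsymbol\Lambda_{\mathcal E}^{-1}\mathbf F_{\mathcal E}\mathbf F_{\mathcal E}^T\}.
$$
Conditioning on $\mathbf z$ gives
$$
2\mathcal K(\Pi)=\mathcal J(\Pi)=\delta^2\mathbb ES,\qquad
\mathcal B(\Pi)=-\log\mathbb Ee^{-\delta^2S/8}\sim\delta^2\mathbb ES/8\quad(\delta\to0).
$$
Adding all pilots to a fixed subset cannot decrease its divergence. Hence $2\mathcal K_K$, $\mathcal J_K$ and $8\mathcal B_K$ are at most $\delta^2Q$, the last by Jensen's inequality. As $\delta\to0$, each of the three gains has lower limit at least
$$
\frac{\mathbb ES}{Q}\ \ge\ \beta:=\frac{(\mathbb E\sqrt S)^2}{Q}. \tag{11}
$$

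**Lower bound in (i).** This example exploits exponentially many weakly correlated variables, in the spirit of [8]. Let $n=\min\{\lfloor K/2\rfloor,\lfloor\log_2(M/K)\rfloor\}$. If $n=0$, the bound $G_{\mathcal D}\ge1$ suffices.

Otherwise, take $\boldsymbol\Lambda=\mathbf I$, and let every vector in $\{\pm1\}^n$ occur $K-n$ times as a row of $\mathbf F$. This uses $n+2^n(K-n)\le M$ sensors. Give the remaining sensors zero rows.

We have $Q\le Kn$. Reading the rows equal to $\operatorname{sign}(\mathbf z)$ gives $S=(K-n)\|\mathbf z\|_1^2$. Since $\mathbb E\|\mathbf z\|_1=n\sqrt{2/\pi}$, we obtain $\beta\ge n/\pi$, which proves (i).

**Lower bound in (ii): the network.** Fix $1<\kappa'<\kappa$, an integer $q\ge2$, and $r=2^{-k}$ with $k\ge2$. For $n\ge k$, let $\mathfrak C$ be the family of all subsets of $\{\pm1\}^n$ of size $r2^n$. The non-pilot sensors are all pairs
$$
(\boldsymbol\psi,\boldsymbol\nu)\in\{\pm1\}^n\times\{1,\dots,q\}^{\mathfrak C}.
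$$
Let $N$ be their number. The row of $\mathbf F$ at $(\boldsymbol\psi,\boldsymbol\nu)$ is $\boldsymbol\psi^T/\sqrt n$. Put $m=rN/q$ and $K=m+n$, so that $M/K=(N+n)/(m+n)\le q/r$.

For $\mathcal C\in\mathfrak C$ define
$$
\varphi_{\mathcal C}(\boldsymbol\nu)=\frac{q\,1\{\nu_{\mathcal C}=1\}-1}{\sqrt{q-1}},\qquad
\mathbf p_{\mathcal C}(\boldsymbol\psi,\boldsymbol\nu)=\frac{1\{\boldsymbol\psi\in\mathcal C\}\,\varphi_{\mathcal C}(\boldsymbol\nu)}{\sqrt{rN}} .
$$
For uniform $\boldsymbol\nu$, the $\varphi_{\mathcal C}$ are independent with mean zero and variance one. The vectors $\mathbf p_{\mathcal C}\in\mathbb R^N$ are therefore orthonormal. Let $\mathbf P$ be the orthogonal projection onto their span, and set
$$
\boldsymbol\Lambda=\kappa'\mathbf I-(\kappa'-1)\mathbf P .
$$

**Fixed subsets.** For any set $\mathcal E$ of non-pilots, the Schur complement formula gives
$$
\boldsymbol\Lambda_{\mathcal E}^{-1}\preceq[\boldsymbol\Lambda^{-1}]_{\mathcal E}\preceq\mathbf I/\kappa'+\mathbf P_{\mathcal E}.
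$$
Let $f_{\mathcal C}(\boldsymbol\psi)=\mathbb E_{\boldsymbol\nu}[1\{(\boldsymbol\psi,\boldsymbol\nu)\in\mathcal E\}\varphi_{\mathcal C}(\boldsymbol\nu)]$, where averages over $\boldsymbol\psi$ and $\boldsymbol\nu$ are uniform. Then
$$
\operatorname{tr}\{\mathbf P_{\mathcal E}\mathbf F_{\mathcal E}\mathbf F_{\mathcal E}^T\}
=\frac N{rn}\sum_{\mathcal C}\big\|\mathbb E_{\boldsymbol\psi}[1\{\boldsymbol\psi\in\mathcal C\}f_{\mathcal C}(\boldsymbol\psi)\boldsymbol\psi]\big\|^2
\le\frac N{rn}\sum_{\mathcal C}\mathbb E_{\boldsymbol\psi}f_{\mathcal C}^2
\le\frac{|\mathcal E|}{rn}.
$$
The first inequality is Bessel's inequality for the coordinates of $\boldsymbol\psi$. The second is Bessel's inequality for the $\varphi_{\mathcal C}$, applied at each $\boldsymbol\psi$. The rows of $\mathbf F$ have unit norm, so
$$
Q\le K\Big(\frac1{\kappa'}+\frac1{rn}\Big). \tag{12}
$$

**The adaptive choice.** Given $\mathbf z$, let $\mathcal C$ consist of the $r2^n$ sign vectors with the largest values of $\boldsymbol\psi^T\mathbf z/\sqrt n$. Let $T_n$ be the smallest of these values. By symmetry, $T_n\ge0$. Read the $m$ sensors
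$$
\mathcal E(\mathbf z)=\{(\boldsymbol\psi,\boldsymbol\nu):\boldsymbol\psi\in\mathcal C,\ \nu_{\mathcal C}=1\},
$$
and let $\mathbf v$ be their indicator vector. Then $\mathbf v^T\mathbf F\mathbf z\ge mT_n$. Moreover, $(\mathbf v^T\mathbf p_{\mathcal C})^2=m(1-1/q)$, so $\mathbf v^T\boldsymbol\Lambda\mathbf v\le m(1+\kappa/q)$. By Cauchy–Schwarz,
$$
S\ge\frac{(\mathbf v^T\mathbf F\mathbf z)^2}{\mathbf v^T\boldsymbol\Lambda\mathbf v}\ge\frac{mT_n^2}{1+\kappa/q}. \tag{13}
$$

**Taking limits.** For almost every standard normal sequence, $\sum_{i\le n}z_i^2/n\to1$ and $\max_{i\le n}|z_i|/\sqrt n\to0$. Lindeberg's theorem, applied to the uniform signs $\boldsymbol\psi$, then gives $T_n\to t_r$, the upper $r$-quantile of $\mathcal N(0,1)$. Fatou's lemma gives $\liminf\mathbb ET_n\ge t_r$.

Also, $m\ge r2^n$, so $m/K\to1$. Combine (11)–(13), let $n\to\infty$, and then let $\kappa'\uparrow\kappa$. This yields
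$$
G^*(\kappa,q/r)\ge\frac{\kappa\,t_r^2}{1+\kappa/q}.
$$

Finally, take $q=\lceil\kappa\log\rho\rceil$, and let $r$ be the power of two in $[q/\rho,2q/\rho)$. Then $q/r\le\rho$ and $\kappa/q\to0$. The assumption $\log\kappa=o(\log\rho)$ gives $\log(1/r)\sim\log\rho$. Since $t_r^2\sim2\log(1/r)$, the lower bound is $(2-o(1))\kappa\log\rho$. ∎

## Appendix E: Proof of Corollary 1

If $\mathcal T_K\ge1/600$, then $G_{\mathcal T}\le600$. Otherwise we use [13, Theorem 1.8]. In the notation of (1), it states that $\mathcal T(\mathcal A)<1/600$ implies
$$
\max\Big\{\sum_i(\mu_i-1)^2,\ s(\mathcal A;\boldsymbol\theta)\Big\}\le200^2\,\mathcal T(\mathcal A)^2 .
$$
In particular $|\mu_i-1|<1/3$, so $\phi(\mu_i)\le(\mu_i-1)^2$. By (1), $\mathcal K_K\le200^2\mathcal T_K^2$. Pinsker's inequality now gives
$$
\mathcal T(\Pi)\le\sqrt{G_{\mathcal K}\mathcal K_K/2}\le200\sqrt{G_{\mathcal K}}\;\mathcal T_K .
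$$
Together with Theorems 1 and 2, this proves the upper bounds.

For the lower bound, use the two-round model of Appendix D. Given $\mathbf z$, the second round observes a mean shift with SNR $\delta^2S$. By dominated convergence, $\mathcal T(\Pi)\sim\delta\,\mathbb E\sqrt S/\sqrt{2\pi}$ as $\delta\to0$. Pinsker's inequality gives $\mathcal T_K\le\delta\sqrt Q/2$. The lower limit of $G_{\mathcal T}$ is thus at least $\sqrt{2\beta/\pi}$. The example for Theorem 3(i), together with $G_{\mathcal T}\ge1$, completes the proof. ∎
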